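# Quantized Q-Learning over Long Horizons: A Sharp Square-Root Law for the Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantized Q-learning converges, and its limit is near optimal once the bins are small enough. We determine how small they must be when the horizon is long. For a $d$-dimensional diffusion sampled with period $h$, existing bounds require bins of diameter $o(h)$ or less. We show that $o(\sqrt h)$ suffices, for bins of any shape, if the value function is Lipschitz and the control acts in the directions of the noise. This follows from a bound for arbitrary Borel Markov decision processes (MDPs), which extends the square-root error bound of on-policy temporal difference learning to off-policy optimal control. We also prove a matching converse. Q-learning needs a table of order $h^{-d/2}$ to reach a fixed accuracy, even if the quantizer is randomized and has arbitrary memory of past states. For cubic bins and additive noise we identify what is learned in every regime. Below the scale $\sqrt h$, the learned policy is asymptotically optimal. At that scale, it solves an explicit wrong Hamilton–Jacobi–Bellman equation. Above it, the policy is myopic.

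## 1. Introduction

Consider an MDP with a standard Borel state space $\mathbb X$, a finite action set $\mathbb U$, a transition kernel $\mathcal T$, a bounded Borel cost $c$, and a discount factor $\beta\in(0,1)$. The cost of a policy $\gamma$ and the optimal cost are

$$J(x,\gamma)=E_x^\gamma\sum_{t\ge0}\beta^t c(X_t,U_t),\qquad J^*(x)=\inf_\gamma J(x,\gamma).$$

Write $P^uV(x)=\int V\,d\mathcal T(\cdot|x,u)$. The optimal Q-function is $Q^*(\cdot,u)=c(\cdot,u)+\beta P^uJ^*$, and the advantage is $A^*=Q^*-J^*\ge0$.

Kara, Saldi and Yüksel (2023) proved that Q-learning applied to a quantized state converges. They also proved that, under weak continuity, the learned policy becomes optimal as the bins shrink. The model and $\beta$ are fixed in that limit.

Continuous state spaces, however, often come from physical systems sampled with a short period $h$. Then $1-\beta$ is of order $h$, and the state moves little in one step. Since the table grows like the $d$-th power of the resolution, the dependence of the resolution on $h$ decides whether the method is usable. This paper determines that dependence.

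### 1.1 Literature Review

#### 1.1.1 Error bounds for quantized models

The classical bounds for state aggregation multiply the quantization error by $(1-\beta)^{-1}$ for values and by $(1-\beta)^{-2}$ for policies (Tsitsiklis and Van Roy, 1996). For a sampled diffusion with bins of diameter $\delta$, Theorems 5 and 6 of Kara et al. (2023) accordingly give errors of order $\delta/h$ and $\delta/h^2$. Bicer, Kara and Yüksel (2025) refine such bounds on unbounded spaces. On-policy weighting or optimistic exploration saves one power of the horizon in the policy bound (Van Roy, 2006; Dong, Van Roy and Zhou, 2019). This still asks for $\delta=o(h)$.

The smaller factor $(1-\beta^2)^{-1/2}$ is known for on-policy evaluation and optimal stopping (Tsitsiklis and Van Roy, 1999). Its proof combines Pythagoras' theorem with a contraction in $L^2$, which off-policy control generally lacks. We adapt that argument to $L^p$.

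Munos (2007) gives $L^p$ bounds for approximate value iteration. Ollivier (2018) and Mou and Zhu (2024) use energy estimates in policy evaluation.

#### 1.1.2 Q-learning at high sampling rates

Bayraktar and Kara (2023) and Bayraktar, Kara, Pradhan and Yüksel (2026) prove near optimality of quantized Q-learning for sampled diffusions when the bins are fine enough for the given period.

Baird (1994) and Tallec, Blier and Ollivier (2019) observed that advantages vanish as $h\to0$, and proposed rescaling them. The failure studied here is a bias in the exact limit of the algorithm. Neither more data nor a rescaling of the table removes it.

For uncontrolled processes, related effects are known. Rounding a diffusion at scale $\sqrt h$ inflates its quadratic variation (Delattre and Jacod, 1997). Markov state models in molecular dynamics need a sufficiently long lag time (Sarich, Noé and Schütte, 2010). We are not aware of an earlier sharp threshold for the learned policy, or of a lower bound covering quantizers with memory.

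**Contributions and Main Results.**

- Section 2 treats arbitrary MDPs.
  - Theorem 2 gives the factor $(1-\beta)^{-1/2}$ for Q-learning when a single action has a small statistical effect on the next state.
  - Theorem 3 shows that, in the same situation, Q-learning is myopic if the quantized state rarely changes.
- Section 3 treats sampled diffusions.
  - Theorem 4 shows that a quantization error of $o(\sqrt h)$ suffices. It allows degenerate noise and unbounded spaces.
  - Theorem 5 shows that the required table size is of exact order $h^{-d/2}$, even for quantizers with randomization and memory. The policy bound of Kara et al. (2023) gives the sufficient size $h^{-2d}$.
  - Theorem 6 identifies the limit at the critical scale. Corollary 7 gives a necessary and sufficient condition for cubic bins.

### 1.2 Proposed Approach for Long Horizons

#### 1.2.1 Review of quantized Q-learning

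Let $q$ be a Borel map from $\mathbb X$ to a set with $M$ elements, and put $Y_t=q(X_t)$. Actions are drawn from an exploration policy $\gamma^*(u|Y_t)>0$. Let $P=\sum_u\gamma^*(u|q(\cdot))P^u$, and let $\mu$ be an invariant probability measure of $P$.

We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$, and $\Pi$ for conditional expectation given $q$ under $\mu$. Functions of $q(x)$ are also regarded as functions of $x$.

At time $t$, the algorithm changes one entry of its table:

$$Q_{t+1}(Y_t,U_t)=(1-\alpha_t)Q_t(Y_t,U_t)+\alpha_t\big(c(X_t,U_t)+\beta\min_vQ_t(Y_{t+1},v)\big).$$

Here $1/\alpha_t$ is one plus the number of visits to $(Y_t,U_t)$ up to time $t$.

**Theorem 1** (Kara et al., 2023, Theorem 9). *If $P$ is positive Harris recurrent and $\mu$ charges every bin, then $Q_t$ converges almost surely to the unique solution of*

$$\hat Q(\cdot,u)=\Pi\big(c(\cdot,u)+\beta P^u\hat J\big),\qquad \hat J=\min_u\hat Q(\cdot,u).\tag{1}$$

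Our results concern the solution of (1), and do not otherwise use recurrence. Bins of measure zero can be ignored, because $\mu P^u\ll\mu$.

Put $\hat A=\hat Q-\hat J$, and let $\hat\gamma$ choose a minimizer of $\hat Q$ in each bin. The loss of the learned policy in the true system is

$$\mathcal R=\int\big(J(x,\hat\gamma)-J^*(x)\big)\,\mu(dx).$$

#### 1.2.2 Challenges and the proposed approach

The finite model (1) redraws the state within its bin at every step. Bounds in the supremum norm add up these perturbations over the horizon. Under $\mu$, however, the perturbations are centered, so it is their squares that should add up. We make this precise while allowing the minimizing policy to differ from the exploration policy.

The converse cannot rely on the geometry of the bins, since a quantizer with memory has none. We use the learned values themselves as coordinates on the table. If the learner detects the effect of its actions, these coordinates must fluctuate by order $\sqrt h$ in every direction. Equation (1) keeps their drift of order $h$. A convexity argument shows that such a stationary process needs many states.

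## 2. Error Bounds for General MDPs

### 2.1 The Statistical Effect of One Action

Let $\ell_u(x,\cdot)$ be the density of $\mathcal T(\cdot|x,u)$ with respect to $P(x,\cdot)$. For $k=2,4$, define

$$\chi_k=\sup_{x,u}\Big(\int|\ell_u(x,x')-1|^kP(x,dx')\Big)^{1/k}.$$

These numbers are finite for every MDP, because $\ell_u\le1/\min\gamma^*$. In Section 3 they are of order $\sqrt{1-\beta}$.

### 2.2 Near Optimality with a Square-Root Factor

**Theorem 2.** *Let $p\ge2$ satisfy $(1+\chi_2^2)^{2/p}\le1/\beta$, and set*

$$\varepsilon=\sqrt{\frac{p-1}{1-\beta}}\,\|J^*-\Pi J^*\|_p+\frac{2}{1-\beta}\Big\|\max_u|A^*(\cdot,u)-\Pi A^*(\cdot,u)|\Big\|_p .$$

*Then*

$$\|\hat J-J^*\|_p\le\varepsilon,\qquad \Big\|\max_u|\hat A(\cdot,u)-A^*(\cdot,u)|\Big\|_2\le\big(2(1-\beta)+6\chi_2^2\big)\varepsilon,$$

*and*

$$\mathcal R\le2\Big(\frac{\|A^*\|_\infty}{1-\beta}\Big)^{1-2/p}\Big[\Big(2+\frac{6\chi_2^2}{1-\beta}\Big)\varepsilon\Big]^{2/p}.$$

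*Proof.* See Appendix A. ∎

If $\chi_2^2=O(1-\beta)$, then $p$ can be kept bounded as $\beta\to1$. The quantization error of $J^*$ is then multiplied only by the square root of the horizon. The full horizon multiplies the error of $A^*$, which is much smaller in sampled systems.

### 2.3 Myopia under Coarse Quantization

Let $\bar c(\cdot,u)=\Pi c(\cdot,u)$ and $B=\|c\|_\infty/(1-\beta)$. Let $\kappa=\Pr(Y_1\ne Y_0)$ under stationary exploration.

**Theorem 3.** *The learned policy satisfies*

$$\int\Big(\bar c(x,\hat\gamma(x))-\min_u\bar c(x,u)\Big)\mu(dx)\le4B\chi_4\big(\chi_2+\sqrt{1-\beta}\big)\kappa^{1/4}.$$

*Proof.* See Appendix B. ∎

If $\chi_4^2=O(1-\beta)$, the right side is $O(\|c\|_\infty\kappa^{1/4})$. A learner whose bin rarely changes therefore nearly minimizes the immediate cost, however long its nominal horizon is.

## 3. The Sharp Resolution for Sampled Diffusions

Let $X_t=x(th)$, where $0<h\le1$ and

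$$dx(\tau)=b(x(\tau),U_t)\,d\tau+\sigma(x(\tau))\,dW(\tau),\qquad th\le\tau<(t+1)h.$$

The state space is a product of $d$ factors, each equal to $\mathbb R$ or $\mathbb T=\mathbb R/\mathbb Z$. We take $c=hf$ and $\beta=e^{-\lambda h}$, with a running cost $f(x,u)$ and a fixed $\lambda>0$. Constants $C$ may change from line to line. They never depend on $h$ or on the quantizer.

**Assumption 1.**

(a) $b(x,u)=b_0(x)+\sigma(x)a(x,u)$, where $b_0$ is Lipschitz and $\sigma$, $a(\cdot,u)$, $f(\cdot,u)$ are bounded and Lipschitz.

(b) $J^*$ is Lipschitz, uniformly in $h$.

The matrix $\sigma$ may be singular. Given (a), part (b) holds for all sufficiently large $\lambda$. Both parts hold, for every $\lambda>0$, under the next assumption. Appendix C proves these two facts.

**Assumption 2.** $\mathbb X=\mathbb T^d$, $\sigma=I$, each $b(\cdot,u)$ is smooth, and each $f(\cdot,u)$ is Lipschitz.

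### 3.1 Near Optimality below the Noise Scale

Following Kara et al. (2023), let $L(x)$ be the mean distance from $x$ to a point drawn from $\mu$ conditioned on the bin of $x$. It is at most the diameter of that bin.

**Theorem 4.** *Let Assumption 1 hold. Put $K=\sup_{x,u,v}|a(x,u)-a(x,v)|$ and $p=\max(2,2K^2/\lambda)$. Then $\chi_4\le C\sqrt h$, and*

$$\|\hat J-J^*\|_p\le C\frac{\|L\|_p}{\sqrt h},\qquad \mathcal R\le C\Big(\frac{\|L\|_p}{\sqrt h}\Big)^{2/p}.$$

*The constants do not depend on $\gamma^*$ or $\mu$.*

*Proof.* See Appendix C. ∎

### 3.2 A Lower Bound for All Measurement Kernels with Memory

Kara et al. (2023) view a quantizer as a measurement kernel. This raises the question of whether a better kernel, or a window of past measurements, could reduce the table size.

A *sensor with $M$ outputs* consists of a standard Borel space $\mathbb S$, an update kernel

$$S_{t+1}\sim O(\cdot\,|S_t,X_t,X_{t+1}),$$

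and an output $Y_t=q(S_t)$ taking at most $M$ values. This includes partitions of any shape, dithering, hysteresis, windows of past measurements, and finite-valued outputs of recurrent filters. The internal memory is unrestricted, but the sensor does not read the actions.

The pair $(X_t,S_t)$ is the state of an MDP, and $q$ is a quantizer for it. All the definitions above therefore apply, with $\mu$ an invariant law of the pair.

**Theorem 5.** *Consider $dx=u\,d\tau+dW$ on $\mathbb T^d$, with $\mathbb U=\{-1,0,1\}^d$. There are Lipschitz costs $f_1,\dots,f_d$ and constants $\varepsilon_0,h_0,c_0>0$, depending only on $d$ and $\lambda$, such that the following hold for $1\le n\le d$ and $h\le h_0$.*

*(a) Fix any sensor with $M$ outputs, any exploration policy, and any invariant law. If $\mathcal R\le\varepsilon_0$ for each of $f_1,\dots,f_n$, then*

$$M\ge c_0h^{-n/2}.$$

*(b) For every $\varepsilon>0$, an ordinary quantizer with at most $C_\varepsilon h^{-n/2}$ bins achieves $\mathcal R\le\varepsilon$ for each of these costs.*

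*Proof.* See Appendix D. ∎

The sensor in (a) may be designed with full knowledge of $h$, the dynamics, and the costs. A sensor chosen before the cost is known must handle all $d$ costs, and so needs order $h^{-d/2}$ outputs. Even a sensor and an exploration policy tailored to one cost need order $h^{-1/2}$.

### 3.3 The Limit at the Noise Scale

In this subsection Assumption 2 holds, $\gamma^*$ is a fixed distribution on $\mathbb U$, and the bins are the cubes of a grid of side $\delta$.

Let $m$ be the smooth positive invariant density of the diffusion with drift $\sum_u\gamma^*(u)b(\cdot,u)$. Define

$$\mathcal L^u=\tfrac12\Delta+b(\cdot,u)\cdot\nabla,\qquad\mathcal D=\Delta+\nabla\log m\cdot\nabla .$$

With $Z$ standard normal and $\{z\}$ the fractional part of $z$, put

$$\nu(\rho)=\rho^2E\big[\{Z/\rho\}(1-\{Z/\rho\})\big]\quad(\rho>0),\qquad\nu(0)=0.$$

This function is continuous, and positive for $\rho>0$.

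Let $V_\rho$ be the unique $C^2$ solution of the Hamilton–Jacobi–Bellman equation

$$\min_uG_\rho(x,u)=0,\qquad G_\rho(\cdot,u):=f(\cdot,u)+\mathcal L^uV_\rho+\frac{\nu(\rho)}2\mathcal DV_\rho-\lambda V_\rho.\tag{2}$$

Existence and uniqueness are classical (Arapostathis, Borkar and Ghosh, 2012, Section 3.5). The true continuous-time problem corresponds to $\rho=0$.

**Theorem 6.** *If $h\to0$ and $\delta/\sqrt h\to\rho\in(0,\infty)$, then*

$$\sup_x|\hat J(x)-V_\rho(x)|\to0,\qquad\Big\|\max_u\big|h^{-1}\hat A(\cdot,u)-G_\rho(\cdot,u)\big|\Big\|_2\to0.$$

*Proof.* See Appendix E. ∎

The learner thus optimizes a different system. That system has extra noise, and an extra drift toward the states visited most often during exploration.

**Corollary 7.** *Let $h\to0$ along a sequence.*

*(a) If $\delta/\sqrt h\to0$, then $\sup_x\big(J(x,\hat\gamma)-J^*(x)\big)\to0$.*

*(b) If $\delta/\sqrt h\to\infty$, the learned policy is asymptotically myopic: with $\bar f=\Pi f$,*

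$$\int\big(\bar f(x,\hat\gamma(x))-\min_u\bar f(x,u)\big)\mu(dx)\to0.$$

*(c) Suppose that two actions have different drifts. Then $\mathcal R\to0$ for every smooth cost if and only if $\delta/\sqrt h\to0$.*

*Proof.* See Appendix F. ∎

### 3.4 Comparison and Discussion

The obstruction does not come from representing $Q^*$. Under Assumption 2, $Q^*$ is Lipschitz uniformly in $h$, so $O(\varepsilon^{-d})$ bins represent it within $\varepsilon$ at every sampling rate. It comes from bootstrapping on one-step transitions.

For a given table, faster sampling can therefore make the learned policy worse. Holding each action for $k$ samples and updating once per block replaces $h$ by $kh$. Corollary 7 then gives the criterion $kh\gg\delta^2$ for the holding time.

The bounds of Kara et al. (2023) are uniform in the initial state, and they allow a control that changes the volatility or acts in noiseless directions. Theorems 2 and 4 average over $\mu$, and give no improvement in those cases. We do not claim that the exponent $2/p$ is optimal, and we do not study the number of samples.

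## 4. Examples

### 4.1 An Additive Noise System

Take $dx=u\,d\tau+dW$ on $\mathbb T$, with $u\in\{-1,0,1\}$ and uniform exploration, so that $m\equiv1$. Let $\lambda=1$ and $f(x,u)=10\cos2\pi x+|u|$. In the system described by (2), never acting has the value

$$V(x)=\frac{10\cos2\pi x}{1+2\pi^2(1+\nu(\rho))}.$$

This policy is optimal exactly when $\max|V'|\le1$.

For the true system, $\max|V'|\approx3.03$, so acting is worthwhile. For $\rho=4$ we have $\nu\approx2.19$ and $\max|V'|\approx0.98$. With bins of width $4\sqrt h$, the fraction of states where the learned policy acts therefore tends to zero, although the number of bins tends to infinity.

### 4.2 A Pendulum with Degenerate Noise

On $\mathbb T\times\mathbb R$, let $d\Theta=\Omega\,d\tau$ and $d\Omega=(u-\Omega-\sin2\pi\Theta)\,d\tau+dW$. Assumption 1 holds for bounded Lipschitz costs and large $\lambda$.

The velocity is an Ornstein–Uhlenbeck process with bounded forcing, so its invariant laws have Gaussian tails, uniformly in $h$. Use squares of side $\varepsilon\sqrt h$ on $|\Omega|\le C\sqrt{\log(1/h)}$, and one overflow bin. Theorem 4 then gives any fixed accuracy with $O\big(h^{-1}\sqrt{\log(1/h)}\big)$ bins.

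## Appendix A. Proof of Theorem 2

We use the following inequality (Rio, 2009, Proposition 2.1). If $p\ge2$, $w,r\in L^p$ and $E[r|w]=0$, then

$$\|w+r\|_p^2\le\|w\|_p^2+(p-1)\|r\|_p^2.\tag{3}$$

Write $\chi=\chi_2$. We first compare $\hat J$ with an arbitrary function.

**Lemma 8.** *Let $p$ be as in Theorem 2 and let $V$ be bounded and Borel. Put*

$$r=V-\Pi V,\qquad\bar A_u=\Pi\big(c(\cdot,u)+\beta P^uV-V\big),\qquad g=\min_u\bar A_u .$$

*If $\varepsilon\ge\sqrt{(p-1)/(1-\beta)}\,\|r\|_p+2\|g\|_p/(1-\beta)$, then*

$$\|\hat J-V\|_p\le\varepsilon,\qquad\Big\|\max_u|\hat A(\cdot,u)-\bar A_u|\Big\|_2\le\big(\tfrac32(1-\beta)+6\chi^2\big)\varepsilon.$$

*Proof.* Under $P(x,\cdot)$, the density $\ell_u$ has mean one and second moment at most $1+\chi^2$. By interpolation, its $L^{p/(p-1)}$ norm is at most $(1+\chi^2)^{1/p}\le\beta^{-1/2}$. Hölder's inequality gives $|P^ue|\le\beta^{-1/2}(P|e|^p)^{1/p}$ for every bounded $e$. Since $\mu$ is invariant,

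$$\beta\big\|\max_u|P^ue|\big\|_p\le\sqrt\beta\,\|e\|_p.\tag{4}$$

Now let $e=\hat J-V$ and $w=\hat J-\Pi V$, so that $e=w-r$. Equation (1) reads

$$\hat Q(\cdot,u)-\Pi V=\bar A_u+\beta\Pi P^ue.\tag{5}$$

Minimizing over $u$ and using (4), we get $\|w\|_p\le\|g\|_p+\sqrt\beta\|e\|_p$.

Put $z=\|e\|_p$ and $z_0=\sqrt{(p-1)/(1-\beta)}\,\|r\|_p$. The function $w$ is constant on bins and $\Pi r=0$, so (3) gives

$$z\le\|g\|_p+\sqrt{\beta z^2+(1-\beta)z_0^2}\le\|g\|_p+z_0+\sqrt\beta\,(z-z_0)_+ .$$

The last step holds because the square root equals $z_0$ at $z=z_0$, is increasing in $z$, and has slope at most $\sqrt\beta$. Since $1-\sqrt\beta\ge(1-\beta)/2$, we conclude that $z\le\varepsilon$.

For the second claim, let $\sigma_e=(Pe^2-(Pe)^2)^{1/2}$. By Cauchy–Schwarz, $|P^ue-Pe|\le\chi\sigma_e$. Hence (5) implies

$$|w-\beta\Pi Pe|\le|g|+\chi\Pi\sigma_e,\qquad|\hat A(\cdot,u)-\bar A_u|\le|g|+2\chi\Pi\sigma_e.\tag{6}$$

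In particular, $\|w\|_2-\|Pe\|_2\le\|g\|_2+\chi\|\sigma_e\|_2$. Also $\|w\|_2\le\|e\|_2\le\varepsilon$. Invariance of $\mu$ and orthogonality give

$$\|\sigma_e\|_2^2=\|r\|_2^2+\|w\|_2^2-\|Pe\|_2^2\le\|r\|_2^2+2\varepsilon\big(\|g\|_2+\chi\|\sigma_e\|_2\big).$$

We have $\|r\|_2^2\le(1-\beta)\varepsilon^2$ and $\|g\|_2\le(1-\beta)\varepsilon/2$. It follows that

$$\|\sigma_e\|_2\le\big(2\chi+\sqrt{2(1-\beta)}\big)\varepsilon.$$

Insert this in (6), and use $2\chi\sqrt{2(1-\beta)}\le2\chi^2+(1-\beta)$. ∎

To prove the theorem, take $V=J^*$. Then $\bar A_u=\Pi A^*(\cdot,u)$. Since $\min_uA^*=0$, we have $|g|\le\max_u|A^*(\cdot,u)-\bar A_u|$, and the $L^p$ norm of the right side is at most $(1-\beta)\varepsilon/2$. Lemma 8 and the triangle inequality give the first two bounds.

The function $e=J(\cdot,\hat\gamma)-J^*$ satisfies $e=A^*(\cdot,\hat\gamma)+\beta P^{\hat\gamma}e$. By (4),

$$\mathcal R\le\|e\|_p\le\frac{2}{1-\beta}\|A^*(\cdot,\hat\gamma)\|_p\le\frac{2}{1-\beta}\|A^*\|_\infty^{1-2/p}\|A^*(\cdot,\hat\gamma)\|_2^{2/p}.$$

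Since $\hat A(\cdot,\hat\gamma)=0$, the second bound of the theorem controls the last factor. ∎

## Appendix B. Proof of Theorem 3

Expectations here refer to stationary exploration. Put $\xi=\hat J(X_1)-\hat J(X_0)$ and $D(y)^2=E[\xi^2|Y_0=y]$.

**Lemma 9.** *We have*

$$|E[\xi|Y_0]|\le2(1-\beta)B+\chi_2D(Y_0),\qquad(E\xi^2)^{1/2}\le2B\big(\chi_2+\sqrt{1-\beta}\big).$$

*Proof.* Since $E[\ell_u(X_0,X_1)-1|X_0]=0$, equation (1) can be written as

$$\hat Q(y,u)=\bar c(y,u)+\beta\Pi P\hat J(y)+\beta E[(\ell_u-1)\xi\,|Y_0=y].\tag{7}$$

Minimize over $u$ and subtract $\Pi P\hat J(y)$. The first bound follows from $|\bar c|\le(1-\beta)B$, $|\hat J|\le B$, and Cauchy–Schwarz.

By stationarity,

$$E\xi^2=-2E[\hat J(X_0)\xi]\le4(1-\beta)B^2+2B\chi_2(E\xi^2)^{1/2}.$$

Solving this quadratic inequality gives the second bound. ∎

The increment $\xi$ vanishes unless $Y_1\ne Y_0$. By Hölder's inequality, the last term of (7) is at most

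$$\chi_4\Pr(Y_1\ne y|Y_0=y)^{1/4}D(y)$$

in absolute value, for every $u$. The middle term of (7) does not depend on $u$. So $\bar c(y,\hat\gamma(y))-\min_u\bar c(y,u)$ is at most twice the displayed quantity. Its mean is at most $2\chi_4\kappa^{1/4}(E\xi^2)^{1/2}$, and Lemma 9 completes the proof. ∎

## Appendix C. Proof of Theorem 4

**The effect of an action.** Let $z^x$ solve $dz=b_0(z)d\tau+\sigma(z)dW$ from $x$. Let $\Lambda_u^x$ be the stochastic exponential of $\int_0^ha(z^x,u)\cdot dW$. By Girsanov's theorem,

$$P^uV(x)=E[\Lambda_u^xV(z^x(h))].$$

Under the measure with density $\Lambda_v^x$, the ratio $\Lambda_u^x/\Lambda_v^x$ is a stochastic exponential with integrand bounded by $K$. Its second moment is at most $e^{K^2h}$. Its fourth central moment is at most $Ch^2$, by the Burkholder–Davis–Gundy inequality.

The divergences $\int|d\alpha/d\alpha'-1|^k\,d\alpha'$ decrease under measurable maps and are jointly convex. Therefore

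$$1+\chi_2^2\le e^{K^2h},\qquad\chi_4\le C\sqrt h.\tag{8}$$

In particular, the stated $p$ is admissible in Theorem 2.

**Regularity of the advantage.** The usual moment and Gronwall estimates give the following bounds in $L^2$ of the Wiener measure:

$$\|\Lambda_u^x-1\|\le C\sqrt h,\qquad\|\Lambda_u^x-\Lambda_u^{x'}\|\le C\sqrt h\,|x-x'|,\qquad\|z^x(h)-z^{x'}(h)\|\le C|x-x'|.$$

Moreover, $z^x(h)$ is within $C\sqrt h$ in $L^2$ of the noiseless solution. By Assumption 1(b), $J^*(z^x(h))$ thus has standard deviation at most $C\sqrt h$.

Put $\Gamma_u(x)=\mathrm{Cov}\big(\Lambda_u^x,J^*(z^x(h))\big)$. Cauchy–Schwarz gives

$$|\Gamma_u|\le Ch,\qquad|\Gamma_u(x)-\Gamma_u(x')|\le C\sqrt h\,|x-x'|.$$

Since $A^*(x,u)=\max_v\{hf(x,u)-hf(x,v)+\beta\Gamma_u(x)-\beta\Gamma_v(x)\}$, we obtain

$$\|A^*\|_\infty\le Ch,\qquad|A^*(x,u)-A^*(x',u)|\le C\sqrt h\,|x-x'|.\tag{9}$$

Consequently $|J^*-\Pi J^*|\le CL$ and $|A^*-\Pi A^*|\le C\sqrt h\,L$. As $1-\beta$ is of order $h$, Theorem 2 applies with $\varepsilon\le C\|L\|_p/\sqrt h$. Together with (8) and (9), it gives both claims. ∎

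**Verification of Assumption 1(b).** Under part (a), two solutions driven by the same noise and action satisfy $E|x(h)-x'(h)|\le e^{\lambda_0h}|x-x'|$ for some $\lambda_0$. If $\lambda>\lambda_0$, value iteration gives

$$\mathrm{Lip}(J^*)\le\frac{h\,\mathrm{Lip}(f)}{1-e^{-(\lambda-\lambda_0)h}}\le C.$$

Under Assumption 2, part (a) holds with $b_0=0$. Run an optimal policy from $x$ and apply the same actions from $x'$. Couple the noises by reflection until the paths meet at time $T$, and identically afterwards (Lindvall and Rogers, 1986).

Before $T$, the distance is at most $|x-x'|+2\|b\|_\infty\tau$ plus twice a standard Brownian motion. Hence $Ee^{-\lambda T}\ge e^{-C|x-x'|}$. The copied actions are nonanticipative, so

$$J^*(x')-J^*(x)\le h\,\mathrm{Lip}(f)|x-x'|+2\|f\|_\infty\int_0^\infty e^{-\lambda\tau}\Pr(T>\tau)\,d\tau\le C|x-x'|.$$

## Appendix D. Proof of Theorem 5

The first lemma counts the states of a stationary process with small drift. Its use of a convex function follows the idea of the Aleksandrov–Krylov estimate (Krylov, 1980, Chapter 2). The cells of equal volume are those of Aurenhammer, Hoffmann and Aronov (1998).

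**Lemma 10.** *Let $Y_0,Y_1$ have the same law on a set of $M$ elements. Let $F$ map this set into $\mathbb R^n$, and put $\xi=F(Y_1)-F(Y_0)$. Then*

$$E\Big[\min_{|\theta|=1}E\big[|\theta\cdot\xi|\,\big|Y_0\big]\Big]\le2M^{1/n}\,E\big|E[\xi|Y_0]\big|.$$

*Proof.* Let $z_1,\dots,z_N$ be the distinct values of $F$, and let $\mathbb B$ be the closed unit ball. On $\mathbb R^N$, consider

$$\Phi(\psi)=\frac1{|\mathbb B|}\int_{\mathbb B}\max_i(w\cdot z_i-\psi_i)\,dw+\frac1N\sum_i\psi_i.$$

This continuous function is unchanged when a constant is added to all $\psi_i$. It is at least $N^{-1}\sum_i\psi_i-\min_i\psi_i-\max_i|z_i|$. It therefore has a minimizer.

Ties in the maximum have measure zero, so $\Phi$ is differentiable. The first-order condition says that each cell

$$K_i=\{w\in\mathbb B:\ \psi_j-\psi_i\ge w\cdot(z_j-z_i)\text{ for all }j\}$$

has volume $|\mathbb B|/N$. Thus $K_i$ contains points $w_i,w_i'$ with $|w_i-w_i'|\ge M^{-1/n}$.

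Write $\psi(z_i)=\psi_i$. On the event $F(Y_0)=z_i$,

$$\psi(F(Y_1))-\psi(F(Y_0))\ge\max(w_i\cdot\xi,w_i'\cdot\xi)=\tfrac12(w_i+w_i')\cdot\xi+\tfrac12|(w_i-w_i')\cdot\xi|.$$

The left side has mean zero. Condition on $Y_0$, use $|w_i+w_i'|\le2$, and take expectations. ∎

The second lemma turns mistakes under $\mu$ into a loss in the true system.

**Lemma 11.** *Let Assumption 2 hold, and fix any sensor.*

*(a) Run two stationary, possibly randomized, policies from the same initial law. For $t\le\lceil1/h\rceil$, their probabilities of any event $E$ concerning $(X_t,S_t)$ satisfy $\Pr(E)^2\le C\Pr'(E)$.*

*(b) For every $\eta>0$,*

$$\mathcal R\ge C^{-1}\eta\,\mu\big(G_0(X,\hat\gamma(Y))\ge\eta\big)^2-o(1)\qquad(h\to0).$$

*The constants and the $o(1)$ term are uniform over sensors and exploration policies.*

*Proof.* The sensor kernel cancels in the likelihood ratio of the two laws of $(X_j,S_j)_{j\le t}$. As in (8), each factor of this ratio has conditional second moment at most $e^{K^2h}$. Cauchy–Schwarz gives (a).

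Itô's formula gives $hf(\cdot,u)+\beta P^uV_0-V_0=h(G_0(\cdot,u)+o(1))$, uniformly. Summing along a trajectory, we get, uniformly over policies,

$$J(x,\gamma)=V_0(x)+h\sum_t\beta^tE_x^\gamma G_0(X_t,U_t)+o(1).$$

Since $\min_uG_0=0$, it follows that $J^*=V_0+o(1)$. Now take $\gamma=\hat\gamma$ and keep the terms with $t\le1/h$. Comparing with stationary exploration by (a) gives (b). ∎

**Step 1: the costs.** Compare exploration with the constant action $0$ in Lemma 11(a), at $t=\lceil1/h\rceil$. Under action $0$, the state $X_t$ has a bounded density. Hence $\mu(X\in E)^2\le C\,\mathrm{Leb}(E)$.

We can therefore fix $\alpha$ so large that $v(z)=\alpha\cos2\pi z$ satisfies

$$\mu\big(|v'(x_k)|<2\big)\le\frac1{8d}$$

for every coordinate $k$, sensor, and exploration policy. Define

$$f_k(x,u)=\big(\lambda v-\tfrac12v''+(|v'|-1)_+\big)(x_k)+\phi_k(u),\qquad\phi_k(u)=|u_k|+\frac1{4d}\sum_{j\ne k}|u_j|.$$

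For this cost, $V_0(x)=v(x_k)$ and

$$G_0(x,u)=(|v'(x_k)|-1)_++u_kv'(x_k)+\phi_k(u).$$

Let $\mathbf e_k$ be the $k$-th unit vector. If $|v'(x_k)|\ge2$ and $u\ne\pm\mathbf e_k$, then $G_0\ge1/(4d)$.

Write $\hat Q_k,\hat J_k,\hat\gamma_k$ for the objects learned with cost $f_k$. By Lemma 11(b), for small enough $\varepsilon_0$ and $h_0$, the hypothesis of (a) implies

$$\mu\big(\hat\gamma_k(Y)\ne\pm\mathbf e_k\big)\le\frac1{4d},\qquad k\le n.\tag{10}$$

**Step 2: the learned values have small drift.** Put $F=(\hat J_1,\dots,\hat J_n)$ and $\xi=F(Y_1)-F(Y_0)$. The bounds (8) also hold for the MDP with state $(X,S)$. Lemma 9 gives

$$E|\xi|^2\le Ch,\qquad E\big|E[\xi|Y_0]\big|\le Ch.\tag{11}$$

Call an output $y$ *good* if $\hat\gamma_k(y)=\pm\mathbf e_k$ for all $k\le n$ and $E[|\xi|^2|Y_0=y]\le C_1h$. By (10), (11) and Markov's inequality, we can fix $C_1$ so that $Y_0$ is good with probability at least $1/2$.

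**Step 3: the learned values fluctuate in every direction.** Fix a good $y$ and an action $u^\circ$ with $\gamma^*(u^\circ|y)\ge3^{-d}$. Let $E^\circ$ denote expectation given $Y_0=y$ and $U_0=u^\circ$. Then $E^\circ|\xi|^2\le3^dC_1h$, and

$$X_1=X_0+hu^\circ+\sqrt h\,Z$$

with $Z$ standard normal in $\mathbb R^d$ and independent of $(X_0,S_0)$.

Changing the action to $u$ multiplies this law by

$$\exp\big(\sqrt h\,(u-u^\circ)\cdot Z-\tfrac h2|u-u^\circ|^2\big)=1+\sqrt h\,(u-u^\circ)\cdot Z+O_{L^2}(h).$$

Set $H_{kj}=h^{-1/2}E^\circ[\xi_kZ_j]$. Equation (1) and Cauchy–Schwarz give

$$\frac{\hat Q_k(y,u)-\hat Q_k(y,u')}{h}=\phi_k(u)-\phi_k(u')+\beta\sum_jH_{kj}(u_j-u_j')+O(\sqrt h).$$

The minimizer of $\hat Q_k(y,\cdot)$ is $\pm\mathbf e_k$. Compare it with the action $0$, and with the actions obtained by adding $\pm\mathbf e_j$ for $j\ne k$. This yields

$$|H_{kk}|\ge1-O(\sqrt h),\qquad|H_{kj}|\le\frac1{4d}+O(\sqrt h).$$

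After decreasing $h_0$, the matrix $(H_{kj})_{k,j\le n}$ has least singular value at least $1/2$. For each unit vector $\theta\in\mathbb R^n$, there is thus a unit vector $w$ with

$$E^\circ[(\theta\cdot\xi)(w\cdot Z)]\ge\sqrt h/2.$$

Choose a constant $C_2$ so large that the event $|w\cdot Z|>C_2$ contributes at most $\sqrt h/4$ to this expectation. This is possible by Cauchy–Schwarz and the bound on $E^\circ|\xi|^2$. It follows that

$$E\big[|\theta\cdot\xi|\,\big|Y_0=y\big]\ge3^{-d}E^\circ|\theta\cdot\xi|\ge\frac{3^{-d}\sqrt h}{4C_2}.$$

**Step 4: counting.** Lemma 10, Step 3 and (11) give $\sqrt h\le CM^{1/n}h$. This proves (a).

For (b), value iteration shows that $J^*$ and $A^*$ for the cost $f_k$ depend on the state only through $x_k$. Quantize the first $n$ coordinates into cubes whose side is a small multiple of $\sqrt h$. The conclusion follows from (9) and Theorem 2, as in Appendix C. ∎

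## Appendix E. Proof of Theorem 6

**Step 1: the invariant measure.** We show that $\mu$ has density $m(1+O(h))$, uniformly on the torus.

Let $P^\dagger$ denote the action of $P$ on densities. Expand each of the semigroups $P^u$ to second order on the smooth function $m$. The averaged first-order term vanishes by the definition of $m$, so $P^\dagger m=m(1+O(h^2))$. With $N=\lceil1/h\rceil$, positivity gives

$$(P^\dagger)^Nm=m(1+O(h)).$$

Brownian motion with a bounded measurable drift has Gaussian upper and lower density bounds, with constants depending only on the dimension, the time horizon and the bound on the drift (Aronson, 1968). Conditioning on the actions, we see that the $N$-step density $p_N$ on the torus lies in $[C^{-1},C]$. So $\mu$ is unique, and it has a density $gm$ with $g\le C$. Moreover,

$$g(x')=\int g(x)\,\frac{m(x)p_N(x,x')}{m(x')}\,dx.$$

This kernel is bounded below and has total mass $1+O(h)$. Hence $\operatorname{osc}g\le(1-C^{-1})\operatorname{osc}g+Ch$. Since $\int gm=1$, we get $g=1+O(h)$.

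**Step 2: moments of a quantized step.** We verify local consistency in the sense of Kushner and Dupuis (2001). Lift the process to $\mathbb R^d$. Fix a bin with center $y$ and an action $u$. Let $\zeta$ be uniform on $[-\delta/2,\delta/2)^d$ and independent of $W$.

By Step 1, the law of $X_0-y$ given this bin has density

$$w(\zeta)=1+\zeta\cdot\nabla\log m(y)+O(h)$$

with respect to the law of $\zeta$.

Let $\langle\cdot\rangle$ denote coordinatewise rounding to $\delta\mathbb Z^d$. Start the diffusion at $y+\zeta$, and put

$$\eta=\langle x(h)-y\rangle,\qquad\eta^\circ=\langle\zeta+W(h)\rangle.$$

Both vectors have norm at most $C(\sqrt h+|W(h)|)$.

Rounding is monotone, and $E\langle\zeta_k+z\rangle=z$ for every real $z$. Consequently, if $z$ and $r$ are functions of $W$ and $|z'-z|\le r$, then

$$E\big[|\langle\zeta_k+z'\rangle-\langle\zeta_k+z\rangle|\,\big|W\big]\le2r,$$

even when $z'$ depends on $\zeta$.

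The integral of the drift over $[0,h]$ is $O(h)$. It differs from $hb(y,u)$ by at most $Ch(\sqrt h+\max_{\tau\le h}|W(\tau)|)$. Therefore

$$E\big[|\eta-\eta^\circ|\,\big|W\big]\le Ch,\qquad E\eta=hb(y,u)+O(h^{3/2}).$$

Including the weight $w$, we obtain

$$E[w\eta]=hb(y,u)+E[\eta^\circ\zeta^\top]\nabla\log m(y)+O(h^{3/2}),$$

$$E[w\eta\eta^\top]=E[\eta^\circ\eta^{\circ\top}]+O(h^{3/2}),\qquad E[w|\eta|^3]=O(h^{3/2}).$$

The two matrices on the right are diagonal, because different coordinates are independent and centered.

To compute them, put $\zeta'=\zeta+W(h)-\eta^\circ$. Given $W$, this vector is uniform on the cube. Also given $W$, the difference $\zeta_k-\zeta_k'=\eta_k^\circ-W_k(h)$ has mean zero and variance

$$\delta^2\{W_k(h)/\delta\}\big(1-\{W_k(h)/\delta\}\big).$$

With $\nu_h=\nu(\delta/\sqrt h)$, it follows that

$$E(\eta_k^\circ)^2=h(1+\nu_h),\qquad E[\zeta_k\eta_k^\circ]=E[\zeta_k(\zeta_k-\zeta_k')]=\tfrac12E(\zeta_k-\zeta_k')^2=\tfrac12h\nu_h.$$

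A step of the finite model thus has mean $h\big(b+\frac12\nu_h\nabla\log m\big)$ and second moment $h(1+\nu_h)I$. The errors are $O(h^{3/2})$, uniformly in $y$ and $u$.

**Step 3: convergence.** On each bin, let $V$ equal the value of $V_\rho$ at the center. Step 2, Taylor's formula and $\nu_h\to\nu(\rho)$ give

$$\bar A_u=\Pi\big(hf(\cdot,u)+\beta P^uV-V\big)=h\big(G_\rho(\cdot,u)+o(1)\big),$$

uniformly. Hence $\min_u\bar A_u=o(h)$.

The Bellman operator of (1) is a $\beta$-contraction in the supremum norm, so $\|\hat J-V\|_\infty\le o(h)/(1-\beta)\to0$. Finally, Lemma 8 applies with $r=0$ and $\varepsilon=o(1)$. Together with (8), it gives $\|\max_u|\hat A(\cdot,u)-\bar A_u|\|_2=o(h)$. ∎

## Appendix F. Proof of Corollary 7

By Step 1 of Appendix E, the density of $\mu$ is bounded above and below, uniformly in $h$.

**(a)** Theorem 4 gives $\mathcal R\to0$. Let $e=J(\cdot,\hat\gamma)-J^*$, so that $0\le e\le C$. Fix $\tau\in(0,1)$ and put $t=\lceil\tau/h\rceil$. By (9),

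$$e(x)\le C(\tau+h)+E_x^{\hat\gamma}e(X_t).$$

Girsanov's theorem and Cauchy–Schwarz give

$$\big(E_x^{\hat\gamma}e(X_t)\big)^2\le C\,E\big[e(x+W(th))^2\big]\le C_\tau\mathcal R.$$

Let $h\to0$ and then $\tau\to0$.

**(b)** The bin can change only if $X_0$ is within $|W(h)|+Ch$ of its boundary. Hence $\kappa\le C\sqrt h/\delta\to0$. Apply Theorem 3 and (8), and divide by $h$.

**(c)** Sufficiency is part (a). For necessity, pass to a subsequence with $\delta/\sqrt h\to\rho\in(0,\infty]$.

Choose actions $u_0,u_1$ with different drifts, and a smooth $\varphi$ such that $(b(\cdot,u_1)-b(\cdot,u_0))\cdot\nabla\varphi=-2$ at some point. By adding a constant to $\varphi$, arrange that $g=\lambda\varphi-\mathcal L^{u_0}\varphi$ satisfies $\int gm=0$. Put

$$f^\circ(x,u)=g(x)+1_{\{u\ne u_0\}}.$$

For this cost, $G_0(\cdot,u_0)$ is not identically zero. Otherwise the maximum principle would give $V_0=\varphi$, and $G_0(\cdot,u_1)$ would equal $-1$ somewhere. So $G_0(\cdot,u_0)\ge\eta>0$ on a nonempty open set.

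If $\rho=\infty$, take $f=f^\circ$. Part (b) gives $\mu(\hat\gamma\ne u_0)\to0$.

If $\rho<\infty$, solve $\frac12\nu(\rho)\mathcal D\psi=-g$. A smooth solution exists because $\mathcal D$ is elliptic and self-adjoint in $L^2(m)$, its kernel consists of the constants, and $\int gm=0$. Take

$$f(\cdot,u)=f^\circ(\cdot,u)+\lambda\psi-\mathcal L^u\psi.$$

This adds $\psi$ to $V_0$ and leaves $G_0$ unchanged. Substitution in (2) shows that $V_\rho=\psi$ and $G_\rho=1_{\{u\ne u_0\}}$. Theorem 6 again gives $\mu(\hat\gamma\ne u_0)\to0$.

In both cases, $\mu\big(G_0(\cdot,\hat\gamma)\ge\eta\big)$ stays bounded away from zero. By Lemma 11(b), so does $\mathcal R$ along the subsequence. ∎
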